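\documentclass[reprint,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bA}{\bm{A}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\reach}{\rightsquigarrow}

\begin{document}

\title{Interpersonal trust on networks: Necessary and sufficient conditions for absorption in a stochastic coordination game with learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent{\sc Abstract} Agents meet in random pairs, play a coordination game with random payoffs, and estimate the chance of meeting trust by an exponential moving average. Meylahn, den Boer and Mandjes proved that a fully mixed population ends up always trusting or always doubting, under support and differentiability assumptions on the distribution of the agents' indifference threshold. We find the exact condition for this conclusion, for every threshold distribution, learning rate and finite connected network. Absorption is almost sure from every initial state if and only if the log-odds of the threshold have a well-defined (possibly infinite) mean and the game lies outside an explicit family of locked games. With three or more agents, locked games exist precisely when the learning rate is at least $(3-\sqrt5)/2$. If the mean is undefined, a series test decides between consensus in almost all rounds and convergence to a unique stationary law without consensus. We also prove, with exponential bounds, the phase transition conjectured by the same authors.

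\medskip\noindent
{\sc AMS Subject Classification (MSC2020).} Primary: 91A22 (Evolutionary games), 60J05 (Discrete-time Markov processes on general state spaces); Secondary: 91D15 (Social learning)
\end{abstract}

\maketitle

\noindent\textbf{People who wish to match each other's behavior, and who learn from recent experience, might be expected to settle on a common norm. We determine when they do in a simple model of trust. Only two things can prevent it. Extreme temptations in both directions may be so frequent that every run of agreement is eventually broken. Or the payoffs may vary so little, and memory be so short, that a disagreement is passed from one agent to the next forever. In all other cases the population settles, whatever the network on which it meets.}

\section{Introduction}

Must a population of learning agents end up with either high or low trust? Meylahn, den Boer and Mandjes~\cite{MBM} study this question with a coordination game whose payoffs are redrawn at every encounter. An agent trusts when its belief that the opponent will trust reaches a random threshold with distribution function $F$. Beliefs are updated with a constant learning rate $\alpha$. Their main theorem~\cite[Theorem~1]{MBM} says that, with probability one, either everyone eventually trusts or everyone eventually doubts. It assumes that all pairs are equally likely to meet, that $0<F<1$ on $(0,1)$, and that $F$ has finite derivatives at $0$ and $1$. An extension to connected networks is asserted there in a remark, without a full proof.

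These assumptions leave out natural cases: fixed payoffs, fixed payoffs with small bounded noise, and the functions $F(y)=y^r$ with $r<1$ that are used in the simulations of~\cite{MBM}. Which of the assumptions are needed, and what happens when the conclusion fails?

We remove all three assumptions and give a necessary and sufficient condition for absorption (Theorem~\ref{thm:main}). Differentiability at both endpoints is replaced by a logarithmic moment at just one. The support condition is replaced by the exclusion of an explicit family of games, which is different for two agents and for larger populations. The shape of the network plays no role. When both logarithmic moments are infinite, we decide exactly when consensus survives in a time-average sense (Theorem~\ref{thm:noabs}). Finally, we bound the probability of each outcome (Theorem~\ref{thm:select}), which proves Conjecture~1 of~\cite{MBM}.

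Beyond~\cite{MBM}, the closest work is that of Meylahn~\cite{Meylahn}, who proves eventual consensus for the same learning rule in an all-or-nothing public goods game on networks. The linear case $F(y)=y$ is a pairwise version of the random actions model of Leshem and Scaglione~\cite{LS}, where a weighted mean belief is a martingale and gives the probability of each outcome. See Abrahamsson, Danev and Larsson~\cite{ADL} for almost sure convergence in that model. All of these are relatives of the learning models analyzed by Karlin~\cite{Karlin} and Norman~\cite{NormanA,NormanB}. Persistent miscoordination of two players is also familiar from fictitious play~\cite{FK}.

Several of our tools are borrowed. The plan of reaching a corner and then staying there, with the infinite product for the second step, comes from~\cite{MBM}. Our comparison with a chain that counts the time since a reset is in the spirit of~\cite{BFG}. The passage from tightness to a unique stationary law follows the order coupling method for monotone chains~\cite{DF,BL,KS}. Bounding absorption probabilities by exponential test functions is an idea of Norman~\cite{NormanB}.

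We set up the model in \S\ref{sec:model} and prove the main theorem in \S\ref{sec:asym}. In \S\ref{sec:noabs} we treat the case in which neither corner can absorb, and \S\ref{sec:ill} illustrates the results with two examples. The phase transition is proved in \S\ref{sec:phase}, and \S\ref{sec:concl} closes with open questions.

\section{Model}\label{sec:model}

The $N\ge2$ agents are the vertices of a finite connected graph. In each round $t=0,1,\ldots$ one edge is drawn, independently of the past, from a fixed distribution that gives every edge probability at least $w>0$. The setting of~\cite{MBM} is the complete graph with the uniform distribution.

The two agents on the edge each choose to trust ($T$) or to doubt ($D$). Each privately observes an independent draw of its payoffs $(U,V,W,Y)$ from a fixed joint law. These belong to the outcomes $TT$, $TD$, $DT$, $DD$, with the agent's own action written first. We require only $Y>V$ and $U\ge W$. For an agent who expects trust with probability $y$, trusting is optimal exactly when $y$ is at least
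\[
 Z:=\frac{Y-V}{U-W+Y-V}\in(0,1].
\]
Let $F$ be the distribution function of $Z$, and put $\bar F:=1-F$. The belief of agent $i$ at the start of round $t$ is $x_i(t)\in[0,1]$.

\begin{assumption}[Myopic play]\label{as:play}
Given the past and the edge, the two selected agents act independently, and agent $i$ trusts with probability $F(x_i(t))$.
\end{assumption}

\begin{assumption}[Learning]\label{as:learn}
Fix $\alpha\in(0,1)$ and put $\beta:=1-\alpha$. A selected agent changes its belief from $y$ to $\beta y+\alpha$ if its opponent trusts, and to $\beta y$ if its opponent doubts. Other beliefs do not change.
\end{assumption}

\begin{assumption}[Conditions on $F$]\label{as:F}
The function $F$ is non-decreasing, with $F=0$ on $(-\infty,0]$ and $F=1$ on $[1,\infty)$.
\end{assumption}

Assumption~\ref{as:F} holds automatically in the game above. We use nothing else about $F$, not even right-continuity. The beliefs $\bx(t)$ form a Markov chain on $[0,1]^N$, whose law when started at $\bx$ is $\PP_{\bx}$.

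\begin{remark}[Symmetry and monotonicity]\label{rem:sym}
The chain $\bm1-\bx(t)$ satisfies the same assumptions with $y\mapsto\bar F(1-y)$ in place of $F$. Every statement therefore has a \emph{mirror image} in which trust and doubt are exchanged. Also, we may let agent $i$ trust when a fresh uniform random variable is at most $F(x_i(t))$. Two chains driven by the same edges and uniform variables preserve the coordinatewise order.
\end{remark}

Put $B_0(\epsilon):=[0,\epsilon]^N$ and $B_1(\epsilon):=[1-\epsilon,1]^N$. Let $\cA_D$ be the event that from some round on every action is $D$, define $\cA_T$ likewise, and call $\cA:=\cA_D\cup\cA_T$ \emph{absorption}. We write $p_D(\bx):=\PP_{\bx}(\cA_D)$ and $p_T(\bx):=\PP_{\bx}(\cA_T)$.

Every agent plays infinitely often, and one who has just met trust has belief at least $\alpha$. Up to null sets, $\cA_D$ is thus the event that $\bx(t)\to\bm0$. For any $\epsilon\in(0,\alpha)$ it is also the event that $\bx(t)$ eventually stays in $B_0(\epsilon)$. So the conclusion of~\cite[Theorem~1]{MBM} is that $\PP_{\bx}(\cA)=1$.

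\section{Asymptotic analysis}\label{sec:asym}

We first state the main theorem. We then determine when a corner can hold the process and when a corner can be reached, and combine these results at the end of the section.

The tails of $F$ enter through the integrals
\[
 J_0:=\int_0^1\frac{F(y)}{y}\,dy,\qquad J_1:=\int_0^1\frac{\bar F(y)}{1-y}\,dy,
\]
and its support through the endpoints
\[
 a:=\sup\{y:F(y)=0\},\qquad b:=\inf\{y:F(y)=1\},
\]
which satisfy $0\le a\le b\le1$. We also need the beliefs $u:=\beta/(1+\beta)$ and $v:=1/(1+\beta)$. They form the cycle of an agent who meets trust and doubt alternately:
\begin{equation}\label{eq:cycle}
 \beta v=u,\qquad \beta u+\alpha=v.
\end{equation}
Note that $u+v=1$, $u<\beta$ and $\alpha<v$.

\begin{definition}[Locked games]
For $N\ge3$ the game is \emph{locked} if
\begin{equation}\label{eq:lock3}
 [a,b]\subseteq[\beta,v]\quad\text{or}\quad[a,b]\subseteq[u,\alpha].
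\end{equation}
For $N=2$ it is \emph{locked} if, for some $s\in\{-1,0,1\}$,
\begin{equation}\label{eq:lock2}
 \sum_{k\ge0}\big[F(u+s\beta^k)+\bar F(v+s\beta^k)\big]<\infty.
\end{equation}
\end{definition}

Condition~\eqref{eq:lock2} implies $[a,b]\subseteq[u,v]$, and for continuous $F$ it is equivalent to this inclusion (take $s=0$). The intervals $[\beta,v]$ and $[u,\alpha]$ are non-empty exactly when $\beta(1+\beta)\le1$, that is, when $\alpha\ge(3-\sqrt5)/2$. Every locked game has $0<a\le b<1$.

\begin{theorem}[Exact condition for absorption]\label{thm:main}
We have $\PP_{\bx}(\cA)=1$ for all $\bx\in[0,1]^N$ if and only if $\min\{J_0,J_1\}<\infty$ and the game is not locked. Moreover:
\begin{enumerate}
\item[(i)] If $J_0=J_1=\infty$, then $\PP_{\bx}(\cA)=0$ for all $\bx\notin\{\bm0,\bm1\}$.
\item[(ii)] If the game is locked, then $\PP_{\bx}(\cA)<1$ for some $\bx\in(0,1)^N$. If also $N\ge3$, then $\PP_{\bx}(\cA)=0$ on a non-empty open set.
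\end{enumerate}
\end{theorem}

By Fubini's theorem, $J_0=\EE\log(1/Z)$ and $J_1=\EE\log(1/(1-Z))$. So $\min\{J_0,J_1\}<\infty$ says just that
\[
 \log\frac{Z}{1-Z}=\log\frac{Y-V}{U-W}
\]
has an expectation in $[-\infty,\infty]$. Under the hypotheses of~\cite{MBM} we have $a=0$, $b=1$ and $F(y)+\bar F(1-y)=O(y)$. Both integrals are then finite and the game is not locked, so their theorem is a special case.

For sets of states we write $C\reach B$ if there are $\ell<\infty$ and $\delta>0$ such that, from every state of $C$, the chain visits $B$ within $\ell$ rounds with probability at least $\delta$. This relation is transitive. We will often use the following \emph{repetition principle}. Almost surely on the event that $C$ is visited infinitely often,
\begin{itemize}
\item $B$ is visited, provided that $C\reach B$;
\item $\cA$ occurs, provided that $\inf_{\bx\in C}\PP_{\bx}(\cA)>0$.
\end{itemize}
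Indeed, the conditional probability of either event given the first $t$ rounds then does not tend to zero, while by L\'evy's zero--one law it tends to the indicator of that event.

\subsection{When absorption is possible}

\begin{lemma}[Absorption at zero]\label{lem:stay}
If $J_0<\infty$, there is $\eta>0$ such that $p_D\ge1/2$ on $B_0(\eta)$. If $J_0=\infty$, then $p_D(\bx)=0$ for all $\bx\ne\bm0$.
\end{lemma}

\begin{proof}
As long as nobody trusts, agent $i$ has belief $\beta^kx_i$ after $k$ games. Conditioning on the sequence of edges gives
\begin{equation}\label{eq:product}
 \PP_{\bx}(\text{nobody ever trusts})=\prod_{i=1}^N\prod_{k\ge0}\bar F(\beta^kx_i).
\end{equation}
Since $F$ is monotone, for every $y>0$ we have
\[
 \int_0^{y}\frac{F(z)}{z}\,dz\le\log(1/\beta)\sum_{k\ge0}F(\beta^ky)\le\int_0^{y/\beta}\frac{F(z)}{z}\,dz.
\]
If $J_0<\infty$, choose $\eta$ with $N\sum_kF(\beta^k\eta)\le1/2$. Then~\eqref{eq:product} is at least $1/2$ on $B_0(\eta)$. If $J_0=\infty$, then~\eqref{eq:product} vanishes for every $\bx\ne\bm0$. A positive belief stays positive, so the Markov property and a union bound over the time from which nobody trusts give $p_D(\bx)=0$.
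\end{proof}

In words, doubt can last forever exactly when the temptations to trust are summable along a geometrically shrinking belief.

\subsection{When a corner can be reached}

To prove that $C\reach B$, we prescribe edges and actions for a bounded number of rounds, each prescription having conditional probability bounded away from zero.

\begin{lemma}[Doubt spreads through the network]\label{lem:spread}
Let $\eta>0$ and $0\le c<b$.
\begin{enumerate}
\item[(i)] If $\alpha<b$, then $\{\bx:x_i,x_j\le c\text{ for some neighbors }i,j\}\reach B_0(\eta)$.
\item[(ii)] If $b=1$, then $\{\bx:\min_ix_i\le c\}\reach B_0(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Enlarging $c$, we may assume $\alpha<c<b$. Choose $m$ with $\beta^m\le\min\{c-\alpha,\eta\}$. We grow a connected set $H$ of agents whose beliefs stay at most $c$, starting with $H=\{i,j\}$. Members of $H$ are always prescribed to doubt, so each prescribed round has probability at least $w\bar F(c)^2>0$.

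First play every edge inside $H$ exactly $m$ times. All beliefs in $H$ are now at most $c-\alpha$. Then play one edge between a member and an outsider. Whatever the outsider does, the member's belief remains at most $c$, and the outsider's belief is multiplied by $\beta$. After $m$ repetitions of these two steps with the same outsider, its belief is at most $c$ and we add it to $H$. Once $H$ contains all agents, playing every edge $m$ times leads to $B_0(\eta)$.

(ii) Let an agent with belief at most $c$ doubt against a neighbor. Both then have belief at most $\max\{\beta c+\alpha,\beta\}<1$, and (i) applies.
\end{proof}

When $0<a\le b<1$, a lone doubter may be converted before it finds an ally. We say that two agents \emph{clash} in a round if they play each other, their beliefs differ, the one with the higher belief trusts, and the other doubts.

\begin{lemma}[Repeated clashes approach the cycle]\label{lem:clash}
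Suppose two agents clash in rounds $0,1,\ldots,n$, and let $x_t^-<x_t^+$ be their beliefs at the start of round $t$. Put $n_0:=\lceil1/\alpha\rceil$. Then for $n_0\le t<n$,
\begin{equation}\label{eq:clash}
 x^+_{t+1}-v=\beta(x^-_t-u),\qquad x^-_{t+1}-u=\beta(x^+_t-v).
\end{equation}
\end{lemma}

\begin{proof}
Let $d_t:=x_t^+-x_t^-\in(0,1]$. After round $t$, the belief of the previously higher agent minus that of the other is $\beta d_t-\alpha$. If they keep their order, the gap falls by at least $\alpha$. Hence the order is reversed in one of the first $n_0$ rounds. After a reversal the gap is $\alpha-\beta d_t<\alpha$, which forces another reversal in the next round. So for $n_0\le t<n$ we have $x^+_{t+1}=\beta x_t^-+\alpha$ and $x^-_{t+1}=\beta x_t^+$. Now use~\eqref{eq:cycle}.
\end{proof}

\begin{lemma}[Three or more agents reach a corner]\label{lem:three}
Let $N\ge3$ and $0<a\le b<1$. If the game is not locked, then $[0,1]^N\reach B_0(\eta)\cup B_1(\eta)$ for every $\eta>0$.
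\end{lemma}

\begin{proof}
Take a level $z\in(a,b)$ if $a<b$, and take $z=a$ if $a=b$. Call an agent \emph{low} if its belief is below $z$ and \emph{high} if it is above $z$. An agent with belief $z$ is low if $F(z)\le1/2$, and high otherwise. Low agents doubt, and high agents trust, with probability bounded away from zero. We prescribe these actions until Lemma~\ref{lem:spread} takes over.

If two low neighbors play each other, both beliefs become at most $\beta b<b$. By Lemma~\ref{lem:spread}(i) and its mirror image, it is therefore enough to produce
\begin{equation}\label{eq:goal}
 \text{two low neighbors if }\alpha<b,\qquad\text{or two high neighbors if }a<\beta.
\end{equation}

\textbf{Case 1: $b>v$.} Then $\alpha<b$, and we can take $z>v$. If all agents are low, \eqref{eq:goal} applies. If all are high, they remain high, and playing every edge a bounded number of times leads to $B_1(\eta)$. Otherwise let a low agent and a high neighbor play repeatedly. They clash as long as their types differ. By~\eqref{eq:clash}, clashes in rounds $0,\ldots,n$ with $n\ge n_0$ imply $x_n^+\le v+\beta^{n-n_0}$, which is below $z$ for large $n$. So their types agree after a bounded number of rounds. If both are low, \eqref{eq:goal} applies. If both are high, the number of high agents has increased and we start again. This happens at most $N$ times.

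\textbf{Case 2: $a<u$.} This is the mirror image of Case~1.

\textbf{Case 3: $u\le a\le b\le v$.} Since~\eqref{eq:lock3} fails, we have both $a<\beta$ and $\alpha<b$. By~\eqref{eq:goal}, any two neighbors of the same type suffice. Suppose there are none. The graph is connected and $N\ge3$, so some agent $j$ has two distinct neighbors $i$ and $k$. Let $i$ and $j$ play until at least one of them changes type. This takes a bounded number of rounds, because the high belief is multiplied by $\beta$ each time and $z>0$. If exactly one changes, then $i$ and $j$ have the same type. If both change, then $j$ and $k$ have the same type.
\end{proof}

The last step needs a third agent. With two agents we argue directly.

\begin{lemma}[Absorption for two agents]\label{lem:two}
Let $N=2$ and $0<a\le b<1$. If $\PP_{\bx}(\cA)<1$ for some $\bx$, then the game is locked.
\end{lemma}

\begin{proof}
An agent who doubts has belief at most $b$. So after a round in which both doubt, the state lies in $B_0(\beta b)$. There~\eqref{eq:product} gives $p_D\ge\prod_{k\ge1}\bar F(\beta^kb)^2$. This product is positive, since every factor is positive and all but finitely many equal one. By the repetition principle and symmetry, almost surely on $\cA^c$ the two actions agree in only finitely many rounds.

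Let $x_t^-\le x_t^+$ be the two beliefs, and put $p_t:=F(x_t^-)$ and $p_t':=\bar F(x_t^+)$. Then $p_t+p_t'\le1$, so the conditional probability that the actions agree in round $t$ is
\[
 p_t+p_t'-2p_tp_t'\ge\tfrac12(p_t+p_t').
\]
The conditional Borel--Cantelli lemma gives $\sum_t(p_t+p_t')<\infty$ almost surely on $\cA^c$. The conditional probability that round $t$ is not a clash is at most $p_t+p_t'$ (this sum is one if the beliefs are equal). By the same lemma, almost surely on $\cA^c$ all late rounds are clashes.

Fix an outcome with these properties. By~\eqref{eq:clash} there are $t_0$ and a real $h$ such that $x^+_{t_0+k}=v+h\beta^k$ for even $k\ge0$ and $x^-_{t_0+k}=u+h\beta^k$ for odd $k\ge1$. Hence
\[
 \sum_{k\text{ odd}}F(u+h\beta^k)+\sum_{k\text{ even}}\bar F(v+h\beta^k)<\infty.
\]
Each summand is a bounded monotone function of the real variable $k$. Convergence is therefore unaffected by dropping the parity restriction or by shifting $k$ by a real constant. This gives~\eqref{eq:lock2} with $s=\operatorname{sgn}h$.
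\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose the game is not locked and one of the integrals is finite. By symmetry we may assume $J_0<\infty$.

If $b=1$, Lemmas~\ref{lem:stay} and~\ref{lem:spread}(ii) show that $p_D$ is bounded away from zero on $\{\min_ix_i\le\beta\}$. The chain is in this set after each round in which someone doubts, and so infinitely often unless $\cA_T$ occurs. The repetition principle gives $\PP_{\bx}(\cA)=1$. If $b<1$, then $J_1<\infty$ as well, and for $a=0$ the mirror image of this argument applies.

There remains the case $0<a\le b<1$. For $N=2$ we use Lemma~\ref{lem:two}. For $N\ge3$, Lemma~\ref{lem:three}, together with Lemma~\ref{lem:stay} and its mirror image, gives $\inf_{\bx}\PP_{\bx}(\cA)>0$, and the repetition principle applies again. This proves sufficiency.

Necessity follows from (i) and (ii). Part (i) is Lemma~\ref{lem:stay} and its mirror image.

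For (ii) with $N\ge3$, assume by symmetry that $[a,b]\subseteq[\beta,v]$. Consider the open set of states in which one belief lies in $(u,\beta)$ and all others lie in $(v,1)$. The exceptional agent doubts surely and the others trust surely. A game between two of the others keeps their beliefs in $(v,1)$. By~\eqref{eq:cycle}, a game involving the doubter moves its belief into $(v,1)$ and its opponent's belief into $(u,\beta)$. The set is thus invariant. It is bounded away from both corners, so absorption has probability zero.

For (ii) with $N=2$, take $s$ as in~\eqref{eq:lock2} and start at $(v+s\beta^m,u+s\beta^m)$. Choose $m$ so large that this point lies in $(0,1)^2$ and the terms of~\eqref{eq:lock2} with $k\ge m$ sum to less than one. As long as all rounds are clashes, the beliefs at time $t$ are $v+s\beta^{m+t}$ and $u+s\beta^{m+t}$ in some order. By a union bound, the agents clash forever with positive probability.
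\end{proof}

\section{Dynamics without absorption}\label{sec:noabs}

Throughout this section $J_0=J_1=\infty$, which implies $0<F<1$ on $(0,1)$. Every consensus is then eventually broken, but the population may still spend almost all of its time near the corners. Let $\mathcal X:=[0,1]^N\setminus\{\bm0,\bm1\}$ and $I_\epsilon:=[0,1]^N\setminus(B_0(\epsilon)\cup B_1(\epsilon))$, and define
\[
 \Sigma_0:=\sum_{n\ge0}\prod_{k=0}^{n-1}\bar F(\alpha\beta^k)^N,\qquad
 \Sigma_1:=\sum_{n\ge0}\prod_{k=0}^{n-1}F(1-\alpha\beta^k)^N.
\]

\begin{theorem}[Consensus in almost all rounds, or a stationary law]\label{thm:noabs}
Let $J_0=J_1=\infty$, $\bx(0)\in\mathcal X$ and $\epsilon\in(0,\alpha)$.
\begin{enumerate}
\item[(i)] If $\Sigma_0+\Sigma_1=\infty$, then the fraction of rounds $t<n$ with $\bx(t)\in I_\epsilon$ tends to zero almost surely as $n\to\infty$.
\item[(ii)] If $\Sigma_0+\Sigma_1<\infty$, then there is a unique stationary law $\pi$ on $\mathcal X$. It is concentrated on $(0,1)^N$. The law of $\bx(t)$, and almost surely the empirical distribution of the path, converge weakly to $\pi$. The fraction in (i) almost surely has lower limit at least $\pi(I_\epsilon)>0$.
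\end{enumerate}
\end{theorem}

We write $f_k:=F(\alpha\beta^k)\in(0,1)$ and $q_n:=\prod_{k=0}^{n-1}(1-f_k)$, so that $\Sigma_0=\sum_nq_n^N$. The sequence $f_k$ is non-increasing.

\subsection{Escaping a corner}

The series $\Sigma_0$ measures the mean length of an uninterrupted run of doubt. One act of trust need not end a stay near $\bm0$, however, and the run that follows it can be much longer, because most beliefs are still tiny. The next lemma controls these failed escapes.

\begin{lemma}[Beliefs are tight away from zero]\label{lem:tight}
If $\Sigma_0<\infty$ and $\bx\in(0,1]^N$, then $\sup_t\PP_{\bx}(\min_ix_i(t)<\eta)\to0$ as $\eta\to0$.
\end{lemma}

\begin{proof}
We define a chain of \emph{ages} $\bA(t)\in\{0,1,\ldots\}^N$, driven by the same edges and uniform variables as $\bx(t)$. A selected agent of age $k$ \emph{fires} if its uniform variable is at most $f_k$. A selected agent's age is reset to $0$ if its opponent fires, and otherwise increases by one. Choose $\bA(0)$ so that $x_i\ge\alpha\beta^{A_i(0)}$ for all $i$. By induction, every firing agent trusts and $x_i(t)\ge\alpha\beta^{A_i(t)}$ for all $i$ and $t$.

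It suffices to show that $\inf\{t\ge1:\bA(t)=\bm0\}$ has finite mean from every initial state. A chain on a countable space that almost surely hits a positive recurrent state is tight. Note that $q_n\to0$, because $\Sigma_0<\infty$.

\textbf{Step 1: after a reset, a return to $\bm0$ is likely.} Suppose $A_i=0$. Play the edges of a spanning tree outward from $i$, with the parent firing each time. All ages are then at most $N$. Play these edges once more, with both agents firing. This ends at $\bm0$ and has probability at least $(wf_N^2)^{2N}$.

Whatever happens during $2N$ rounds, afterwards $A_i\le2N$. The probability that nobody fires while $i$ plays $n$ further games is then at most $q_n/q_{2N}$. So the time until some age is zero again is bounded in probability, uniformly in the state, and the attempt can be repeated. Put $C:=2N/(1-f_0)$. It follows that there is $\ell$ such that, from every state with a zero coordinate, the chain visits $\bm0$ within $\ell$ rounds with probability at least $1-1/(4C)$.

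\textbf{Step 2: a weight function.} For an integer $M\ge0$ put
\[
 \phi(k):=\frac{q_M}{q_{\max\{k,M\}}}\ge1,\qquad \Phi(\bA):=\prod_{j=1}^N\phi(A_j).
\]
Then $\phi$ is non-decreasing, $\phi(0)=1$ and $\phi(k+1)\le\phi(k)/(1-f_M)$. Moreover, $q_k\phi(k)=q_{\min\{k,M\}}$ is non-increasing. Let $\sigma$ be the number of rounds up to and including the first firing. We claim that
\begin{equation}\label{eq:weight}
 \EE_{\bA}\sigma\le\frac{N\Sigma_0}{wq_M^N}\,\Phi(\bA),\qquad \EE_{\bA}\Phi(\bA(\sigma))\le C\,\Phi(\bA).
\end{equation}
It matters that $C$ does not depend on $M$.

Write $\PP'$ and $\EE'$ for probability and expectation given the sequence of edges. Let $n_j(t)$ count the games of $j$ before round $t$, and put $A_j':=A_j+n_j(t)$ and $m(t):=\min_jn_j(t)$. On $\{\sigma>t\}$ we have $\bA(t)=\bA'$, and
\[
 \PP'(\sigma>t)=\prod_j\frac{q_{A_j'}}{q_{A_j}}\le q_{m(t)}^N\,q_M^{-N}\,\Phi(\bA).
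\]
The mean time for every agent to play once is at most $N/w$. So for each $k$, the expected number of $t$ with $m(t)=k$ is at most $N/w$. Summing over $t$ proves the first bound.

For the second, let $i$ be the player in round $t$ with the smaller entry in $\bA'$ (break ties arbitrarily), and put $k:=A_i'$. Bounding all factors except the $i$-th by one gives
\[
 \PP'(\sigma>t)\,\Phi(\bA')=\Phi(\bA)\prod_j\frac{q_{A_j'}\phi(A_j')}{q_{A_j}\phi(A_j)}\le\Phi(\bA)\,\frac{q_k\phi(k)}{q_{A_i}}.
\]
Given $\sigma>t$, someone fires in round $t$ with probability at most $2f_k$. If so, an age of at least $k$ is reset, which divides $\Phi$ by at least $\phi(k)$. The other player's factor is multiplied by at most $1/(1-f_0)$. Therefore
\[
 \EE'\big[\Phi(\bA(\sigma));\,\sigma=t+1\big]\le\frac{2\Phi(\bA)}{1-f_0}\,\frac{f_kq_k}{q_{A_i}}.
\]
Each pair $(i,k)$ with $k\ge A_i$ arises for at most one $t$. Since $f_kq_k=q_k-q_{k+1}$, we have $\sum_{k\ge A_i}f_kq_k=q_{A_i}$. Summing over $t$ proves the second bound.

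\textbf{Step 3: successive attempts.} An \emph{attempt} consists of waiting for a firing and then running $\ell$ more rounds. It succeeds if $\bm0$ is visited at or after that firing. If $\inf_kf_k>0$, attempts have uniformly bounded mean length, and Step~1 finishes the proof.

Otherwise choose $M$ with $(1-f_M)^{-2\ell}\le2$, so that $\Phi$ at most doubles in $\ell$ rounds. Step~1 and~\eqref{eq:weight} give
\[
 \EE_{\bA}\big[\Phi(\bA(\sigma+\ell));\text{ the attempt fails}\big]\le C\Phi(\bA)\cdot2\cdot\frac1{4C}=\tfrac12\Phi(\bA).
\]
By~\eqref{eq:weight} and $\Phi\ge1$, an attempt from $\bA$ has mean length at most $C'\Phi(\bA)$ for a constant $C'$. By the strong Markov property, the expected time until the first successful attempt ends is at most $\sum_{m\ge0}C'2^{-m}\Phi(\bA)<\infty$.
\end{proof}

\subsection{Proof of the dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:noabs}]
(i) By symmetry assume $\Sigma_0=\infty$. By Lemma~\ref{lem:spread}(ii), from $I_\epsilon$ the chain enters $B_0(\epsilon)$ within some $\ell\ge1$ rounds with probability at least some $\delta>0$. Since $\epsilon<\alpha$, it then stays there for $n$ further rounds with probability at least $q_n^N$.

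Let $\tau_0$ be the first visit to $I_\epsilon$, and $\tau_{m+1}$ the first visit at or after $\tau_m+\ell$. Put $\Delta_m:=\tau_{m+1}-\tau_m$, with $\Delta_m:=\infty$ if $\tau_{m+1}=\infty$. Given the history up to $\tau_m$, we have $\Delta_m>n$ with probability at least $\delta q_n^N$. For every integer $R$, the strong law for bounded martingale differences gives
\[
 \liminf_{m\to\infty}\frac1m\sum_{j<m}\min\{\Delta_j,R\}\ge\delta\sum_{n<R}q_n^N\quad\text{almost surely.}
\]
Letting $R\to\infty$ shows that $\tau_m/m\to\infty$. There are at most $\ell m$ visits to $I_\epsilon$ before $\tau_m$, which proves (i).

(ii) \textbf{Tightness.} By Theorem~\ref{thm:main}(i), both actions are played infinitely often. Lemma~\ref{lem:spread}(ii), its mirror image and the repetition principle show that the chain visits both $B_0(1/2)$ and $B_1(1/2)$. A belief below one stays below one, and a positive belief stays positive. So the chain eventually enters $(0,1)^N$ and remains there. Put $K_\eta:=[\eta,1-\eta]^N$ for $0<\eta<1/2$. Lemma~\ref{lem:tight}, its mirror image and dominated convergence now give, for every initial law on $\mathcal X$,
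\begin{equation}\label{eq:tight}
 \lim_{\eta\to0}\,\liminf_{t\to\infty}\PP(\bx(t)\in K_\eta)=1.
\end{equation}

\textbf{Coupling.} Run two independent chains $\bx(t)$ and $\by(t)$ with arbitrary initial laws on $\mathcal X$. By~\eqref{eq:tight}, almost surely there is $\eta>0$ such that both lie in $K_\eta$ at infinitely many common times. Choose $m$ with $\beta^m\le1/2$. From $K_\eta\times K_\eta$, with probability bounded away from zero, both chains play every edge $m$ times while the first sees only doubt and the second only trust. Afterwards $\bx\le\by$. By the repetition principle for the pair, this order is reached at an almost surely finite time. From then on we drive both chains with the same randomness. By Remark~\ref{rem:sym}, we obtain a coupling in which almost surely
\begin{equation}\label{eq:order}
 \bx(t)\le\by(t)\quad\text{for all large }t.
\end{equation}

\textbf{Existence.} Let $P$ be the transition operator and $\mathcal G$ the class of coordinatewise non-decreasing Borel functions $g:[0,1]^N\to[0,1]$. By Remark~\ref{rem:sym}, $P$ preserves $\mathcal G$. Let $\mu_t$ be the law at time $t$ of the chain started at $\frac12\bm1$. For $g\in\mathcal G$ and $s\ge0$,
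\[
 |\mu_{t+s}(g)-\mu_t(g)|\le\mu_s(K_\eta^c)+\big[P^tg((1-\eta)\bm1)-P^tg(\eta\bm1)\big].
\]
By Lemma~\ref{lem:tight} and its mirror image, the first term tends to zero as $\eta\to0$, uniformly in $s$. By~\eqref{eq:order}, the second tends to zero as $t\to\infty$, uniformly in $g$. Hence
\[
 \varepsilon_t:=\sup_{s\ge0,\,g\in\mathcal G}|\mu_{t+s}(g)-\mu_t(g)|\to0.
\]
Since $\mathcal G$ contains all monomials, $\mu_t$ converges weakly to a law $\pi$. By~\eqref{eq:tight}, $\pi$ is concentrated on $(0,1)^N$.

The bound $|\pi(g)-\mu_t(g)|\le\varepsilon_t$ holds for continuous $g\in\mathcal G$. By dominated convergence it also holds for pointwise limits of such functions. If $g\in\mathcal G$ is continuous, then $Pg$ is such a limit. To see this, interpolate $F$ linearly on an increasing sequence of finite subsets of $[0,1]$ that contain $0$ and $1$, and whose union is dense and includes all discontinuities of $F$. The interpolants are continuous, satisfy Assumption~\ref{as:F}, and converge pointwise to $F$. Their transition operators $P_n$ thus give continuous $P_ng\in\mathcal G$ with $P_ng\to Pg$ pointwise. It follows that $\pi(Pg)=\lim_t\mu_t(Pg)=\lim_t\mu_{t+1}(g)=\pi(g)$ for all monomials $g$, so $\pi$ is stationary.

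\textbf{Convergence.} Apply~\eqref{eq:order}, in both orders, to a given chain and a stationary one. This gives $\EE g(\bx(t))\to\pi(g)$ for every monomial $g$ and every initial law on $\mathcal X$. Weak convergence and uniqueness follow. By uniqueness the stationary chain is ergodic, so its time averages of $g$ converge almost surely to $\pi(g)$. The same two couplings transfer this to the given chain, which proves convergence of the empirical distribution.

Finally, a round with two different actions leads into $I_\epsilon$, and has positive probability from every state in $(0,1)^N$. Thus $\pi(I_\epsilon)>0$. The last claim follows because $I_\epsilon$ is relatively open in $[0,1]^N$.
\end{proof}

\section{Illustration with two examples}\label{sec:ill}

First take fixed payoffs, so that $Z$ equals a constant $z\in(0,1)$, and let $\alpha=2/5$. Both integrals are finite, $u=3/8$ and $v=5/8$. By Theorem~\ref{thm:main}, two agents are absorbed from every initial state exactly when $z\notin[3/8,5/8]$. For three or more agents, on any connected network, the condition becomes
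\[
 z\notin[3/8,2/5]\cup[3/5,5/8].
\]
A third agent thus resolves the symmetric game $z=1/2$. It does not resolve the slightly asymmetric game $z=0.61$, in which the role of the single doubter can move around the network forever.

Next take a continuous $F$ with $F(y)=\bar F(1-y)=c\,(\log(1/y))^{-\gamma}$ for small $y>0$, where $c,\gamma>0$. Any such law arises from the payoffs $V=W=0$, $Y=Z$, $U=1-Z$. If $\gamma>1$, absorption is almost sure. If $\gamma\le1$, it has probability zero from every state in $\mathcal X$, so continuity of $F$ is not enough for absorption. At $\gamma=1$, the product $q_n$ is of order $n^{-c/\log(1/\beta)}$. By Theorem~\ref{thm:noabs}, the population is then near consensus in almost all rounds if and only if
\[
 Nc\le\log\frac1{1-\alpha}.
\]
Here there is a critical population size, and it does not depend on the network.

\section{Phase transition}\label{sec:phase}

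We now ask which corner is reached. For $F(y)=y^r$ and $\bx\in\mathcal X$, Conjecture~1 of~\cite{MBM} states that as $\alpha\to0$, $p_T(\bx)$ tends to one if $r<1$ and to zero if $r>1$. We deduce this from a comparison with the distribution functions
\[
 G_\theta(y):=\frac{1-e^{-\theta y}}{1-e^{-\theta}}\quad(\theta\ne0),\qquad G_0(y):=y,\qquad y\in[0,1].
\]
Let $\bar x:=N^{-1}\sum_ix_i$ denote the mean belief.

\begin{theorem}[Probability of high trust]\label{thm:select}
Let $\theta\in\mathbb R$. If $F\ge G_\theta$ on $[0,1]$, then $p_T(\bx)\ge G_{N\theta/\alpha}(\bar x)$ for all $\bx$. If $F\le G_\theta$ on $[0,1]$, the reverse inequality holds. In particular, equality holds when $F=G_\theta$.
\end{theorem}

\begin{proof}
Let $F\ge G_\theta$. Then $a=0$ and $J_1<\infty$, so absorption is almost sure by Theorem~\ref{thm:main}. Suppose $i$ and $j$ play, and let $\xi_i,\xi_j\in\{0,1\}$ indicate whether they trust. The quantity $S:=N\bar x/\alpha$ changes by
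\[
 (\xi_j-x_i)+(\xi_i-x_j)=(\xi_i-x_i)+(\xi_j-x_j).
\]
Given the past and the edge, the two terms on the right are independent, and for $\theta\ne0$,
\[
 \EE\,e^{-\theta(\xi_i-x_i)}=1-e^{\theta x_i}(1-e^{-\theta})\big(F(x_i)-G_\theta(x_i)\big).
\]
Hence $e^{-\theta S}$ is a supermartingale if $\theta>0$ and a submartingale if $\theta<0$. If $\theta=0$, then $S$ itself is a submartingale. In all three cases $G_{N\theta/\alpha}(\bar x(t))$ is a bounded submartingale. It converges to the indicator of $\cA_T$, which proves the lower bound. The upper bound is the mirror image, since $1-G_\theta(1-y)=G_{-\theta}(y)$.
\end{proof}

\begin{corollary}[Phase transition at $r=1$]
Let $F(y)=y^r$ with $r>0$. On every connected network and for every $\alpha\in(0,1)$,
\begin{align*}
 p_T(\bx)&\ge1-e^{-(1-r)N\bar x/\alpha}&&\text{if }r<1,\\
 p_T(\bx)&=\bar x&&\text{if }r=1,\\
 p_T(\bx)&\le e^{-(r-1)N(1-\bar x)/\alpha}&&\text{if }r>1.
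\end{align*}
\end{corollary}

\begin{proof}
Let $\psi(s):=\log\int_0^1e^{-sz}\,dz$, so that $|\psi'|\le1$. For $y\in(0,1]$,
\[
 \Big|\log\frac{G_\theta(y)}{y}\Big|=|\psi(\theta y)-\psi(\theta)|\le|\theta|(1-y)\le|\theta|\log\frac1y.
\]
Thus $y^{1+|\theta|}\le G_\theta(y)\le y^{1-|\theta|}$. With $\theta=1-r$ this gives $F\ge G_\theta$ for $r\le1$ and $F\le G_\theta$ for $r\ge1$. Now apply Theorem~\ref{thm:select}, and use $G_\Theta(y)\ge1-e^{-\Theta y}$ and $G_{-\Theta}(y)\le e^{-\Theta(1-y)}$ for $\Theta>0$.
\end{proof}

Letting $\alpha\to0$ proves the conjecture. Letting $N\to\infty$ with $\alpha$ and $\bar x\in(0,1)$ fixed proves the same transition for large populations, which is suggested in the conclusion of~\cite{MBM}.

\section{Conclusion}\label{sec:concl}

We have determined, for every payoff distribution, learning rate and finite connected network, whether exponential moving average learning must end in universal trust or universal doubt. There are exactly two obstructions:
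\begin{itemize}
\item both logarithmic moments of the threshold are infinite, so that neither corner can hold the population;
\item the game is locked, so that a disagreement can circulate forever.
\end{itemize}
Under the first obstruction, a series test decides whether consensus still holds in almost all rounds. The second cannot occur for $N\ge3$ and $\alpha<(3-\sqrt5)/2$. For $F(y)=y^r$ with $r\ne1$, the probability that chance overrules the payoffs is exponentially small in $N/\alpha$.

None of these criteria depends on the shape of the network, but the time to absorption presumably does, and sharp bounds on that time would be of interest. Other open questions are which initial states lead to absorption in a locked game, and what replaces the locking condition when agents differ in their learning rates or payoff distributions.

\end{document}
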